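\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PCSP}{\mathsf{PCSP}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ord}{\mathcal{O}}

\title{On Label Cover with Isolated Labels\\ and the Limits of Random Minors}
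\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Several hardness results for Promise Constraint Satisfaction Problems ($\PCSP$s) rest on conjectures that satisfiable Label Cover stays hard when its constraints have a prescribed shape. We give a polynomial-time algorithm that rules out many such shapes. On a satisfiable instance, it finds a labeling that satisfies every constraint whose projection identifies the chosen left label with no other label. We derive four consequences: (1) unless $\PP=\NP$, the V Label Cover Conjecture of Brakensiek and Guruswami is false for every arity $k\ge 3$; (2) unless $\PP=\NP$, the Rich 2-to-1 Conjecture becomes false once any fixed positive fraction of the labels is left unpaired; (3) for rational $1<d<2$, satisfiable games that are $d$-to-1 on average at every label have approximation threshold exactly $2-d$, where the hardness comes from the recent 2-to-1 theorem; (4) there is a tractable, non-Boolean $\PCSP$ in which no symmetry of a polymorphism moves an essential coordinate, and which satisfies the random 2-to-1 condition with uniformly random maps in place of 2-to-1 maps. The Rich 2-to-1 Conjecture itself remains open.
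\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{Promise Constraint Satisfaction Problem} is specified by a \emph{template}: a pair $(\A,\B)$ of finite relational structures of the same signature, with universes $A$ and $B$, such that there is a homomorphism $\A\to\B$. The search version of $\PCSP(\A,\B)$ takes a structure $\X$ with $\X\to\A$ and asks for a homomorphism $\X\to\B$. The decision version asks to tell $\X\to\A$ from $\X\not\to\B$.

The complexity of the problem is determined by the set $\Pol(\A,\B)$ of \emph{polymorphisms}, i.e.\ homomorphisms $f:\A^n\to\B$ \cite{BBKO}. This set is closed under \emph{minors}. Viewing tuples as functions, the minor of $f$ along $\pi:[n]\to[m]$ is $f^\pi(x)=f(x\circ\pi)$. A coordinate of $f$ is \emph{essential} if changing only this entry of some input changes the output.

A typical hardness proof constructs a \emph{choice function}, which assigns to every polymorphism $f$ a small set $C(f)$ of its coordinates, and shows that the choice is compatible with minors. The fewer minors one has to consider, the easier this task becomes. A line of work \cite{BWZ,BK24,BGS,Mic} has therefore been shrinking the family of minors that must be considered. In this paper we find a point at which this program has to stop, and we show that a well-known conjecture lies beyond it.

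\subsection{Label Cover and random minors}

A choice function is turned into a hardness proof by a reduction from the following problem.

\begin{definition}[Label Cover]
An instance $\Psi$ consists of a bipartite multigraph $(L\cup R,E)$ with positive degrees, a finite nonempty alphabet $\Sigma_w$ for each vertex $w$, and a \emph{constraint} $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$, where $u\in L$ and $v\in R$. A \emph{labeling} $\sigma$ picks $\sigma(w)\in\Sigma_w$ for every $w$. It satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$, and its \emph{value} is the fraction of satisfied edges. We write $\val(\Psi)$ for the largest value of a labeling, and call $\Psi$ \emph{satisfiable} if $\val(\Psi)=1$. The problem $\Gap[c,s]$ asks to tell $\val(\Psi)\ge c$ from $\val(\Psi)\le s$.
\end{definition}

The minors that matter in the reduction are those that occur as constraints. Khot \cite{Khot} conjectured that the problem stays hard for two very restricted kinds of constraints: bijections, and \emph{2-to-1} maps, whose fibers all have size two. Proofs of both conjectures have recently appeared as preprints; see also \cite{FMW} for 4-to-1 constraints. We use them only for the hardness results that complement our algorithm.

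\begin{theorem}[2-to-1 theorem \cite{OA21}]\label{thm:2to1}
For every $\delta\in(0,1)$ there is $m$ such that $\Gap[1,\delta]$ is $\NP$-hard on instances whose constraints are 2-to-1 maps $[2m]\to[m]$.
\end{theorem}

\begin{theorem}[Unique Games theorem \cite{OAUG}]\label{thm:ug}
For all $\eta,\delta\in(0,1/2)$ there is $n$ such that $\Gap[1-\eta,\delta]$ is $\NP$-hard on instances whose constraints are permutations of $[n]$.
\end{theorem}

Reductions to $\PCSP$s need \emph{perfect completeness}, i.e.\ $c=1$, which Theorem~\ref{thm:ug} cannot provide. Braverman, Khot and Minzer \cite{BKM} proposed a substitute. Following \cite{BGS}, call an instance \emph{rich} if, at every left vertex, the constraint on a random incident edge is uniformly distributed over all 2-to-1 maps $[2n]\to[n]$.

\begin{conjecture}[Rich 2-to-1 Conjecture]
For every $\delta\in(0,1)$ there is $n$ such that $\Gap[1,\delta]$ is $\NP$-hard on rich instances with left alphabet $[2n]$.
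\end{conjecture}

With completeness $1-\eta$, this statement is equivalent to the Unique Games Conjecture \cite{BKM}. With perfect completeness, it implies that the following condition is sufficient for $\NP$-hardness of a $\PCSP$. The argument is due to Brakensiek, Guruswami and Sandeep \cite{BGS}, and the general formulation to Michno \cite{Mic}.

\begin{condition}[Random 2-to-1 condition]\label{cond:random}
There are $M,\tau>0$ and a choice function $C$ with $|C(f)|\le M$ for all $f$, such that every polymorphism $f$ of even arity $2n$ satisfies
\[
\Pr_\pi\big[\pi(C(f))\cap C(f^\pi)\neq\emptyset\big]\ge\tau,
\]
where $\pi:[2n]\to[n]$ is a uniformly random 2-to-1 map.
\end{condition}

Michno verifies this condition for polynomial threshold polymorphisms of bounded degree that have influential coordinates. Further uses of the conjecture appear in \cite{BKLM,BM,BBN}. He also discusses other ways of drawing the minor map, and settles on 2-to-1 maps as a compromise between ease of analysis and usefulness for reductions. The reduction behind Condition~\ref{cond:random} works for any distribution of maps, provided that Label Cover is hard when its constraints follow that distribution. This suggests the question that we study:
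\begin{center}
\textit{Which constraint shapes are ruled out by perfect completeness?}
\end{center}

\subsection{V Label Cover}

An earlier substitute for Unique Games was proposed by Brakensiek and Guruswami \cite{BG}. It is a hypergraph problem whose constraints are close to bijections.

\begin{definition}[V Label Cover]\label{def:V}
Let $k\ge2$ and $m\ge1$. An instance of $k$-ary \emph{V Label Cover} consists of vertices with alphabet $[(2k-1)m]$ and a nonempty multiset of hyperedges $e=(u_1,\dots,u_k)$. Each hyperedge carries maps $\pi_{e,1},\dots,\pi_{e,k}:[(2k-1)m]\to[km]$. Under $\pi_{e,i}$, an element $j\in[km]$ has one preimage if $j\equiv i\pmod k$. Otherwise it has two preimages, marked $0$ and $1$.

For $j\in[km]$ and $c\in\{0,1\}$, the \emph{branch} $(j,c)$ is the $k$-tuple whose $i$-th entry is the only preimage of $j$ under $\pi_{e,i}$ if $j\equiv i \pmod k$, and the preimage marked $c$ otherwise. A labeling \emph{strongly satisfies} $e$ if the labels of $u_1,\dots,u_k$ form a branch. It \emph{weakly satisfies} $e$ if it agrees with some branch in at least two positions.
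\end{definition}

The branches $(j,0)$ and $(j,1)$ meet in exactly one position, their \emph{junction}, and so form the letter V. Branches with different $j$ differ in every position.

\begin{conjecture}[V Label Cover Conjecture \cite{BG}]\label{conj:V}
For all $k\ge2$ and $\delta\in(0,1)$ there is $m$ such that it is $\NP$-hard to tell instances in which some labeling strongly satisfies all hyperedges from instances in which no labeling weakly satisfies more than a $\delta$-fraction of them.
\end{conjecture}

We call this the \emph{plain} form of the conjecture. The stronger \emph{induced} form imposes the soundness requirement inside every large set of vertices. Brakensiek and Guruswami used the conjecture to derive near-optimal inapproximability of satisfiable Boolean $k$-CSPs, as well as hardness of strong and rainbow hypergraph coloring.

\subsection{Our contribution}

All our results come from one property of a constraint.

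\begin{definition}[Isolation]
A map $\pi$ \emph{isolates} $a$ if $\pi^{-1}(\pi(a))=\{a\}$. The \emph{isolation rate} $\iota(\Psi)$ is the minimum, over all $u\in L$ and $a\in\Sigma_u$, of the fraction of edges $e$ at $u$ for which $\pi_e$ isolates $a$.
\end{definition}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm, running in time polynomial in the size of the graph and of the alphabets, which does one of the following on a Label Cover instance $\Psi$. It either correctly reports that $\Psi$ is not satisfiable, or outputs a labeling $\sigma$ that satisfies every edge $e=(u,v)$ for which $\pi_e$ isolates $\sigma(u)$. Such a labeling has value at least $\iota(\Psi)$.
\end{theorem}

The guarantee does not deteriorate as the alphabets grow. The closest earlier result that we know is in \cite{BG} itself: a constant-factor approximation for an ``almost unique'' version of satisfiable Label Cover. Theorem~\ref{thm:main} needs only that each label is isolated a constant fraction of the time, and it allows the constraints to be arbitrary otherwise. This is enough to reach V Label Cover.

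\begin{theorem}\label{thm:V}
Let $k\ge2$.
\begin{enumerate}[label=(\arabic*)]
\item A polynomial-time algorithm, given a $k$-ary V Label Cover instance in which all hyperedges can be strongly satisfied, finds a labeling that agrees with a branch of every hyperedge in at least $k-1$ positions. For $k\ge3$, the gap problem of Conjecture~\ref{conj:V} is in $\PP$ for all $m$ and $\delta$. Hence, unless $\PP=\NP$, both forms of the conjecture are false for every $k\ge3$.
\item By Theorem~\ref{thm:2to1}, for every $\delta\in(0,1)$ there is $m$ such that it is $\NP$-hard to tell instances in which all hyperedges can be strongly satisfied from those in which at most a $\delta$-fraction can. In particular, the plain form of the conjecture holds for $k=2$.
\end{enumerate}
\end{theorem}

This removes the hypothesis of the results in \cite{BG}, but does not contradict their conclusions. For instance, the bound for satisfiable $k$-CSPs also follows from the Rich 2-to-1 Conjecture \cite{BKLM}. In Proposition~\ref{prop:blocks} we show that the conjecture cannot be repaired for all $k$ by replacing the letter V with other shapes of bounded size.

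Next, we show that the number $2$ in Theorem~\ref{thm:2to1} is a sharp threshold. An instance is \emph{$d$-to-1 on average} if $\EX_e\,|\pi_e^{-1}(\pi_e(a))|\le d$ for every $u\in L$ and every $a\in\Sigma_u$, where $e$ is a random edge at $u$.

\begin{theorem}\label{thm:average}
Let $d\in(1,2)$ be rational. On satisfiable instances that are $d$-to-1 on average, a labeling of value at least $2-d$ can be found in polynomial time. By Theorem~\ref{thm:2to1}, for every $\delta\in(0,d-1)$ the problem $\Gap[1,2-d+\delta]$ is $\NP$-hard on instances that are $d$-to-1 on average and have alphabets of bounded size.
\end{theorem}

We turn to richness. For $\varepsilon\in[0,1]$ and $n\ge1$, let $t=\lfloor(1-\varepsilon)n/2\rfloor$. An \emph{$\varepsilon$-partial pairing} of $[n]$ is a map $[n]\to[n-t]$ with $t$ fibers of size two and $n-2t\ge\varepsilon n$ fibers of size one. An instance is \emph{$\varepsilon$-rich} if the constraints at every left vertex are uniformly distributed over these maps. For $\varepsilon=0$ and even $n$, this is the usual richness.

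\begin{theorem}\label{thm:rich}
Let $\varepsilon\in(0,1]$.
\begin{enumerate}[label=(\arabic*)]
\item On satisfiable $\varepsilon$-rich instances, a labeling of value at least $\varepsilon$ can be found in polynomial time.
\item On satisfiable instances whose constraints at every left vertex are uniformly distributed over all maps $[2n]\to[n]$, a labeling of value at least $1/8$ can be found in polynomial time.
\item By Theorem~\ref{thm:ug}, for all $\eta,\delta\in(0,1/2)$ there is $n$ such that $\Gap[1-\eta,\delta]$ is $\NP$-hard on $\varepsilon$-rich instances with left alphabet $[n]$.
\end{enumerate}
\end{theorem}

Thus hardness with imperfect completeness, which motivated the Rich 2-to-1 Conjecture, holds for every $\varepsilon$. With perfect completeness, hardness for arbitrarily small soundness fails at every $\varepsilon>0$, unless $\PP=\NP$. Our algorithm gives no guarantee at $\varepsilon=0$, so it does not decide the conjecture itself.

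Finally, we show that the corresponding relaxations of Condition~\ref{cond:random} are satisfied by a tractable problem. So no other reduction could justify them either, unless $\PP=\NP$.

\begin{theorem}\label{thm:template}
There is a template $(\A,\B)$ with $|A|=3$ such that the search and decision versions of $\PCSP(\A,\B)$ are solvable in polynomial time, and the following hold.
\begin{enumerate}[label=(\arabic*)]
\item There is a choice function $C$ that selects one essential coordinate of every polymorphism $f$, such that $C(f^\pi)=\pi(C(f))$ whenever $\pi$ identifies the selected coordinate with no other essential coordinate of $f$.
\item If $f$ is a polymorphism and $\alpha$ is a permutation with $f^\alpha=f$, then $\alpha$ fixes every essential coordinate of $f$.
\end{enumerate}
In particular, Condition~\ref{cond:random} holds with $M=1$ if random 2-to-1 maps are replaced by random $\varepsilon$-partial pairings for any $\varepsilon>0$ (with $\tau=\varepsilon$), or by uniformly random maps $[2n]\to[n]$ (with $\tau=1/8$).
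\end{theorem}

Block-symmetric polymorphisms of unbounded width are a standard source of tractability \cite{BGWZ}, and tractable templates without them are known \cite{CZ,Mot}. Item (2) says more: no polymorphism of our template is invariant under any permutation group without a fixed point. By contrast, unless $\PP=\NP$, every tractable finite-domain CSP has cyclic polymorphisms of all large prime arities \cite{BK12}.

\subsection{Organization of the paper}

Section~\ref{sec:ranking} develops the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:V} treats V Label Cover and its generalizations. Section~\ref{sec:games} proves Theorems~\ref{thm:average} and~\ref{thm:rich}, and Section~\ref{sec:template} constructs the template of Theorem~\ref{thm:template}. Section~\ref{sec:future} lists open questions.

\section{Ranking the events of a satisfiable instance}\label{sec:ranking}

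The idea of the algorithm is easiest to see if we imagine a probability distribution over satisfying labelings, with no ties among the probabilities of labels at a vertex. Let every vertex pick its \emph{least} likely label among those of positive probability. A projection can only add probabilities together, and it leaves the probability of an isolated label unchanged. So if the least likely label of $u$ is isolated, then its image is the least likely label of $v$.

We cannot compute such a distribution, and ties may be unavoidable. However, the argument uses only comparisons between events, and a consistent system of comparisons can be computed directly.

\begin{definition}[Event system]
An \emph{event system} for $\Psi$ assigns to each vertex $w$ a family $\Ev_w$ of subsets of $\Sigma_w$ that contains $\emptyset$ and all singletons. We require that $\pi_e^{-1}(S)\in\Ev_u$ for every edge $e=(u,v)$ and every $S\in\Ev_v$.
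\end{definition}

The \emph{standard} event system consists of $\emptyset$ and the singletons at every vertex, together with the fibers of the incident constraints at every left vertex. Its size is polynomial in the size of $\Psi$.

\begin{definition}[Ranking]\label{def:ranking}
A \emph{ranking} of an event system consists of nonempty sets $T_w\subseteq\Sigma_w$ and integers $r(w,S)$ for $S\in\Ev_w$, such that for every edge $e=(u,v)$, every vertex $w$ and all $S,S'\in\Ev_w$:
\begin{enumerate}[label=(R\arabic*)]
\item $\pi_e(T_u)=T_v$;
\item $r(v,Q)=r(u,\pi_e^{-1}(Q))$ for every $Q\in\Ev_v$;
\item if $S\cap T_w\subseteq S'$, then $r(w,S)\le r(w,S')$;
\item if $r(w,S)=r(w,S')$, then $S\cap T_w=S'\cap T_w$.
\end{enumerate}
\end{definition}

By (R3) and (R4), two events at $w$ have the same rank if and only if they have the same intersection with $T_w$.

\begin{proposition}\label{prop:ranking}
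There is a polynomial-time algorithm that, given $\Psi$ and an explicitly listed event system, either correctly reports that $\Psi$ is not satisfiable or outputs a ranking.
\end{proposition}

The construction is modeled on the 2-SAT algorithm of Aspvall, Plass and Tarjan \cite{APT}, and its deletion rule is a weak form of singleton arc consistency (see \cite{CDG}). Given sets $T_w\subseteq\Sigma_w$, the \emph{implication graph} has a node $(w,S)$ for every vertex $w$ and every $S\in\Ev_w$. It has two kinds of arcs:
\begin{itemize}
\item an arc from $(w,S)$ to $(w,S')$ whenever $S\cap T_w\subseteq S'$;
\item arcs in both directions between $(v,Q)$ and $(u,\pi_e^{-1}(Q))$, for every edge $e=(u,v)$ and every $Q\in\Ev_v$.
\end{itemize}
We write $p\leadsto q$ if there is a directed path from $p$ to $q$. Start with $T_w=\Sigma_w$ for all $w$, and apply the following rule as long as possible, updating the graph after each application.
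\begin{quote}
\textbf{Deletion rule.} If $a\in T_w$ and $(w,\{a\})\leadsto(w,S)$ for some $S\in\Ev_w$ with $a\notin S$, then remove $a$ from $T_w$.
\end{quote}
The rule is applied at most $\sum_w|\Sigma_w|$ times, so the process takes polynomial time.

\begin{lemma}\label{lem:sound}
If a labeling $\sigma$ satisfies all edges, then $\sigma(w)$ is never removed from $T_w$.
\end{lemma}

\begin{proof}
Suppose that $\sigma(w)\in T_w$ for all $w$ before some application of the rule. Call a node $(w,S)$ \emph{true} if $\sigma(w)\in S$. An arc of the first kind that leaves a true node enters a true node, because $\sigma(w)\in T_w$. The same holds for arcs of the second kind, because $\pi_e(\sigma(u))=\sigma(v)$. Hence $(w,\{\sigma(w)\})\leadsto(w,S)$ implies $\sigma(w)\in S$, and the rule cannot remove $\sigma(w)$.
\end{proof}

\begin{lemma}\label{lem:saturated}
When the rule no longer applies, the following hold.
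\begin{enumerate}[label=(\arabic*)]
\item $(w,S)\leadsto(w,S')$ if and only if $S\cap T_w\subseteq S'$.
\item $\pi_e(T_u)=T_v$ for every edge $e=(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S\cap T_w\subseteq S'$, then there is an arc from $(w,S)$ to $(w,S')$. Conversely, suppose that $(w,S)\leadsto(w,S')$, and let $a\in S\cap T_w$. There is an arc from $(w,\{a\})$ to $(w,S)$, so $(w,\{a\})\leadsto(w,S')$. Since the rule does not apply, $a\in S'$. This proves (1).

Fix $b\in\Sigma_v$. The nodes $(v,\{b\})$ and $(u,\pi_e^{-1}(b))$ are joined in both directions, and so are $(v,\emptyset)$ and $(u,\emptyset)$. Using (1) at $v$ and at $u$, we obtain
\[
b\notin T_v\iff(v,\{b\})\leadsto(v,\emptyset)\iff(u,\pi_e^{-1}(b))\leadsto(u,\emptyset)\iff\pi_e^{-1}(b)\cap T_u=\emptyset.
\]
This proves (2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ranking}]
Run the deletion process. If some $T_w$ is empty at the end, report that $\Psi$ is not satisfiable, which is correct by Lemma~\ref{lem:sound}. Otherwise, give the strongly connected components of the final implication graph distinct numbers in topological order, so that numbers never decrease along arcs. Let $r(w,S)$ be the number of the component of $(w,S)$.

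Property (R1) is Lemma~\ref{lem:saturated}(2). Properties (R2) and (R3) follow from the arcs of the second and the first kind, respectively. If $r(w,S)=r(w,S')$, then each of the two nodes is reachable from the other, and (R4) follows from Lemma~\ref{lem:saturated}(1).
\end{proof}

We can now carry out the argument from the beginning of the section, with ranks in place of probabilities.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:ranking} to the standard event system, and suppose that it returns a ranking. Let $\sigma(w)$ be the label $a\in T_w$ that minimizes $r(w,\{a\})$. It is unique by (R4).

Consider an edge $e=(u,v)$ such that $\pi_e$ isolates $a=\sigma(u)$, and put $b=\pi_e(a)$. By (R1) we have $b\in T_v$, and by (R2) we have $r(v,\{b\})=r(u,\{a\})$. Let $b'$ be any other element of $T_v$. By (R1), it has a preimage $a'\in T_u$, and $a'\ne a$. Using (R2), (R3) and the choice of $a$, we get
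\[
r(v,\{b'\})=r(u,\pi_e^{-1}(b'))\ge r(u,\{a'\})>r(u,\{a\})=r(v,\{b\}).
\]
Therefore $\sigma(v)=b$, and $e$ is satisfied.

At each $u\in L$, at least an $\iota(\Psi)$-fraction of the edges isolate $\sigma(u)$. Summing over $u$ gives the bound on the value.
\end{proof}

\section{V Label Cover and bounded blocks}\label{sec:V}

We work with arbitrary relations, so that the argument does not depend on how the branches are presented. A \emph{$k$-ary game} has vertices $u$ with alphabets $\Sigma_u$, and hyperedges $e=(u_1,\dots,u_k)$ with explicitly listed nonempty relations $R_e\subseteq\Sigma_{u_1}\times\dots\times\Sigma_{u_k}$. A labeling strongly satisfies $e$ if it forms a tuple of $R_e$, and weakly satisfies $e$ if it agrees with such a tuple in at least two positions. The game is \emph{satisfiable} if some labeling strongly satisfies every hyperedge. In V Label Cover, $R_e$ is the set of branches.

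We may assume that every vertex lies in a hyperedge. The \emph{incidence instance} of a game is the following Label Cover instance. Its left vertices are the hyperedges $e$, with alphabets $R_e$, and its right vertices are the vertices of the game. For every $e=(u_1,\dots,u_k)$ and $i\in[k]$, it has an edge from $e$ to $u_i$ with constraint $t\mapsto t_i$. It is satisfiable if and only if the game is.

\subsection{The algorithm for V Label Cover}

\begin{proposition}\label{prop:determined}
Consider $k$-ary games in which, for every hyperedge $e$ and every $t\in R_e$, there are at least $j$ positions $i$ such that $t$ is the only tuple of $R_e$ with $i$-th entry $t_i$. A polynomial-time algorithm either correctly reports that such a game is not satisfiable, or finds a labeling that agrees with a tuple of every relation $R_e$ in at least $j$ positions.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} to the incidence instance, and suppose that it returns a labeling $\sigma$. For each hyperedge $e$, the tuple $t=\sigma(e)$ is isolated by at least $j$ of the $k$ constraints at $e$. These constraints are satisfied, so $\sigma(u_i)=t_i$ for at least $j$ positions $i$.
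\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}(1)]
A branch shares an entry with another branch only at its junction. So Proposition~\ref{prop:determined} applies with $j=k-1$, which gives the algorithm.

Let $k\ge3$. To solve the gap problem, answer $\mathsf{YES}$ exactly when the algorithm returns a labeling. It does so on every satisfiable instance. Any labeling it returns weakly satisfies \emph{all} hyperedges, because $k-1\ge2$. Such a labeling violates the soundness requirement of the plain form, and also that of the induced form, applied to the set of all vertices. Hence the answer is correct on both sides of the promise.
\end{proof}

\subsection{The last position is hard}

\begin{proof}[Proof of Theorem~\ref{thm:V}(2)]
Take an instance $\Psi$ from Theorem~\ref{thm:2to1} with soundness $\delta/2$ and constraints $[2m]\to[m]$. Random labels on the right side satisfy a $1/m$-fraction of the edges in expectation. Hence $\val(\Psi)\ge 1/m$, and in particular $1/m\le\delta/2$ whenever $\val(\Psi)\le\delta/2$.

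The new instance has the vertices $v\in R$, and $k-1$ copies $u^2,\dots,u^k$ of every $u\in L$. Each vertex keeps its original labels, which we call \emph{real}, and receives \emph{dummy} labels:
\begin{itemize}
\item a vertex $v$ receives the labels $(i,j,c)$ with $2\le i\le k$, $j\in\mathbb Z_m$ and $c\in\{0,1\}$;
\item a copy $u^p$ receives the same labels, except that $(p,j,0)$ and $(p,j,1)$ are identified for each $j$.
\end{itemize}
The alphabets have sizes $m+2(k-1)m$ and $2m+(2k-3)m$, and both numbers equal $(2k-1)m$.

For every edge $e=(u,v)$ and every $s\in\mathbb Z_m$, add a hyperedge $(v,u^2,\dots,u^k)$ with the following branches:
\begin{itemize}
\item the real branches $(\pi_e(a),a,\dots,a)$ for $a\in[2m]$;
\item the dummy branches $\big((i,j+s,c),(i,j,c),\dots,(i,j,c)\big)$ for $2\le i\le k$, $j\in\mathbb Z_m$ and $c\in\{0,1\}$.
\end{itemize}
The real branches form $m$ letters V with junction at position $1$. For each $i\ge2$, the dummy branches with first index $i$ form $m$ letters V with junction at position $i$. These $km$ letters are pairwise disjoint and use all the labels. Numbering them suitably gives a hyperedge as in Definition~\ref{def:V}.

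A satisfying labeling of $\Psi$, repeated on all copies, strongly satisfies every hyperedge. Conversely, fix any labeling of the new instance. Define a labeling of $\Psi$ from the labels of the vertices $v$ and $u^2$, replacing dummy labels arbitrarily. If a hyperedge $(e,s)$ is strongly satisfied by a real branch, then this labeling satisfies $e$. For each $e$, at most one shift $s$ allows $(e,s)$ to be strongly satisfied by a dummy branch. So the strongly satisfied fraction is at most $\val(\Psi)+1/m$, which is at most $\delta$ when $\val(\Psi)\le\delta/2$.

For $k=2$, weak and strong satisfaction coincide.
\end{proof}

\subsection{Other shapes of bounded size}

One could try to repair Conjecture~\ref{conj:V} by choosing a shape in which no tuple is isolated. We show that this does not help if the size of the shape is independent of $k$. A game has \emph{blocks of size at most $b$} if every relation can be partitioned into sets of at most $b$ tuples, such that tuples from different sets differ in every position. V Label Cover has blocks of size two.

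\begin{proposition}\label{prop:blocks}
Suppose that a $k$-ary game has blocks of size at most $b$, and that the standard event system of its incidence instance has a ranking. Then some labeling weakly satisfies more than a $(1-2^{b+1}/k)$-fraction of the hyperedges. Consequently, for $k\ge2^{b+2}$, one can tell in polynomial time satisfiable games with blocks of size at most $b$ from those in which no labeling weakly satisfies more than half of the hyperedges.
\end{proposition}

\begin{proof}
We apply min-wise hashing \cite{BCFM} to the ranks. Put a uniformly random linear order on the set of values of $r$. Let every vertex $u$ of the game pick the label $a\in T_u$ for which $r(u,\{a\})$ comes first in this order.

Fix a hyperedge $e=(u_1,\dots,u_k)$. For $i\in[k]$ and $a\in T_{u_i}$, define the \emph{fiber}
\[
F_{i,a}=\{t\in T_e:t_i=a\}.
\]
It is nonempty by (R1), and it lies within a single block. By (R2)--(R4), we have $r(u_i,\{a\})=r(u_j,\{a'\})$ if and only if $F_{i,a}=F_{j,a'}$. Hence the random order of the ranks induces a uniformly random order of the distinct fibers at $e$.

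Let $\beta\ge1$ be the number of blocks that meet $T_e$. The number $N$ of distinct fibers is at most $(2^b-1)\beta$. Each position $i$ has $N_i\ge\beta$ fibers, since its fibers partition $T_e$. Let $X_i\in[N]$ be the place, in the random order, of the first fiber of position $i$. This is the fiber of the label picked by $u_i$. As $X_i$ is the minimum of a uniformly random $N_i$-element subset of $[N]$,
\[
\EX[X_i]=\frac{N+1}{N_i+1}\le\frac{(2^b-1)\beta+1}{\beta+1}\le2^b-1.
\]

If $X_i=X_j$ for some $i\ne j$, then any tuple of the common fiber shows that $e$ is weakly satisfied. Otherwise the numbers $X_i$ are distinct, so their sum is at least $k(k+1)/2$. By Markov's inequality, this has probability at most
\[
\frac{k(2^b-1)}{k(k+1)/2}<\frac{2^{b+1}}{k}.
\]
Averaging over the hyperedges proves the first statement. For the second, answer $\mathsf{YES}$ exactly when Proposition~\ref{prop:ranking} returns a ranking.
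\end{proof}

\section{Games below the 2-to-1 threshold}\label{sec:games}

\subsection{Fibers of average size less than two}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Fix $u\in L$ and $a\in\Sigma_u$, and let $q$ be the probability that a random edge at $u$ isolates $a$. The average size of the fiber of $a$ is at least $q+2(1-q)=2-q$. So $q\ge2-d$, and Theorem~\ref{thm:main} gives the algorithm.

For hardness, write $d-1=y/z$ with positive integers $y<z$. Take an instance $\Psi$ from Theorem~\ref{thm:2to1} with soundness $\delta$, and replace each edge by $y$ parallel copies. For every $u\in L$, add a new right vertex with alphabet $\Sigma_u$. Join it to $u$ by $(z-y)\deg_\Psi(u)$ edges with the identity constraint. The fiber of every label now has average size $2y/z+(z-y)/z=d$. The new edges can always be satisfied, so the new instance has value $(2-d)+(d-1)\val(\Psi)$. This equals $1$ if $\Psi$ is satisfiable, and is at most $2-d+\delta$ if $\val(\Psi)\le\delta$.
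\end{proof}

\subsection{Rich games with unpaired labels}

\begin{lemma}\label{lem:rates}
A random $\varepsilon$-partial pairing isolates a fixed element with probability at least $\varepsilon$. For $n\ge2$, a uniformly random map $[2n]\to[n]$ isolates a fixed element with probability at least $1/8$.
\end{lemma}

\begin{proof}
The first statement holds by symmetry, since at least $\varepsilon n$ of the $n$ elements are isolated. The second probability is $(1-1/n)^{2n-1}$, whose logarithm is
\[
-(2n-1)\sum_{j\ge1}\frac1{jn^j}=-2-\sum_{j\ge2}\frac{j-1}{j(j+1)\,n^j}.
\]
This increases with $n$, and for $n=2$ the probability is $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rich}]
Items (1) and (2) follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:rates}. In the remaining case $n=1$ of item (2), every labeling has value $1$.

For (3), we adapt the reduction from Unique Games to rich games in \cite{BKM}. Take $\Psi$ from Theorem~\ref{thm:ug} with completeness $1-\eta$, soundness $\delta/2$ and alphabet $[n]$. Let $\mathcal P$ be the set of $\varepsilon$-partial pairings of $[n]$. The new instance $\Psi'$ has left side $L$ and right side $R\times\mathcal P$. For every edge $e=(u,v)$ and every $\rho\in\mathcal P$, it has an edge from $u$ to $(v,\rho)$ with constraint $\rho\circ\pi_e$. Composition with a permutation is a bijection of $\mathcal P$, so $\Psi'$ is $\varepsilon$-rich.

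Given a labeling $\sigma$ of $\Psi$, label $(v,\rho)$ by $\rho(\sigma(v))$. This shows that $\val(\Psi')\ge\val(\Psi)$. Conversely, let $\sigma'$ be a labeling of $\Psi'$. Keep its labels on $L$, draw $\rho\in\mathcal P$ uniformly, and label each $v\in R$ by a random element of $\rho^{-1}(\sigma'(v,\rho))$. If $\sigma'$ satisfies the edge $(e,\rho)$, then $e$ is satisfied with conditional probability at least $1/2$. Hence $\val(\Psi')\le2\val(\Psi)$.
\end{proof}

The algorithm also says something about exactly rich instances: they cannot be hard if a constant fraction of the labels is known to be unusable.

\begin{corollary}\label{cor:lists}
Let $\varepsilon>0$. Suppose that a rich instance is given together with a list $A_u\subseteq[2n]$ of size at most $(1-\varepsilon)2n$ for every $u\in L$, and that some satisfying labeling has $\sigma(u)\in A_u$ for all $u\in L$. Then a labeling of value at least $\varepsilon$ can be found in polynomial time.
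\end{corollary}

\begin{proof}
Restrict the alphabet of each $u$ to $A_u$; the instance stays satisfiable. A random 2-to-1 map pairs a fixed $a\in A_u$ with a uniformly random other element of $[2n]$. This element lies outside $A_u$ with probability at least $\varepsilon$, and then the restricted constraint isolates $a$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{A tractable template with rigid polymorphisms}\label{sec:template}

In this section we prove Theorem~\ref{thm:template}. The weak side of the template records the local information contained in a ranking. Its construction follows the pattern of the free structures of \cite{BBKO}.

\begin{definition}[Event order]
An \emph{event order} on a finite set $X$ is a total preorder $\preceq$ on the subsets of $X$ for which there is a nonempty set $T\subseteq X$, called the \emph{support}, such that for all $S,S'\subseteq X$:
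\begin{itemize}
\item if $S\cap T\subseteq S'$, then $S\preceq S'$;
\item if $S\preceq S'$ and $S'\preceq S$, then $S\cap T=S'\cap T$.
\end{itemize}
We write $\Ord(X)$ for the set of event orders on $X$, and $\prec$ for the strict part of $\preceq$.
\end{definition}

We have $\emptyset\prec S$ if and only if $S$ meets $T$, so the order determines its support. For $o\in\Ord(X)$ and $\rho:X\to Y$, let $o^\rho$ be the preorder that compares $S,S'\subseteq Y$ as $o$ compares $\rho^{-1}(S)$ and $\rho^{-1}(S')$. It is an event order with support $\rho(T)$, because $S\cap\rho(T)\subseteq S'$ is equivalent to $\rho^{-1}(S)\cap T\subseteq\rho^{-1}(S')$. For $a\in X$, there is exactly one event order $o_a$ with support $\{a\}$, and $(o_a)^\rho=o_{\rho(a)}$.

\begin{definition}[The template]
Let $A=[3]$ and $B=\Ord([3])$. The structures $\A$ and $\B$ have one relation, whose $81$ positions are indexed by the maps $\rho:[4]\to[3]$:
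\[
R^{\A}=\big\{(\rho(a))_\rho: a\in[4]\big\},\qquad R^{\B}=\big\{(o^\rho)_\rho: o\in\Ord([4])\big\}.
\]
\end{definition}

The map $a\mapsto o_a$ is a homomorphism $\A\to\B$, so this is a template.

\subsection{Tractability}

\begin{proposition}\label{prop:tractable}
The search and decision versions of $\PCSP(\A,\B)$ are solvable in polynomial time.
\end{proposition}

\begin{proof}
Let $\X$ be an input; elements that occur in no tuple can be mapped arbitrarily. Form a Label Cover instance whose left vertices are the tuples of $R^{\X}$, with alphabet $[4]$, and whose right vertices are the elements of $\X$, with alphabet $[3]$. For every $\rho$, join each tuple to its entry at position $\rho$ by an edge with constraint $\rho$. This instance is satisfiable if and only if $\X\to\A$.

Apply Proposition~\ref{prop:ranking} to the event system of all subsets. If it reports unsatisfiability, then $\X\not\to\A$. Otherwise, by (R3) and (R4), the ranks at each vertex $w$ define an event order $h(w)$ with support $T_w$. By (R2), we have $h(v)=h(u)^\rho$ for every edge $(u,v)$ with constraint $\rho$. Hence the restriction of $h$ to the right vertices is a homomorphism $\X\to\B$. This solves both versions of the problem.
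\end{proof}

\subsection{Every polymorphism orders its essential coordinates}

Fix an $n$-ary polymorphism $f$. A list of $n$ tuples of $R^{\A}$ is described by a map $\gamma:[n]\to[4]$. So for every such map there is $o(\gamma)\in\Ord([4])$ with
\[
f(\rho\circ\gamma)=o(\gamma)^\rho\qquad\text{for all }\rho:[4]\to[3].
\]

For disjoint $S,S'\subseteq[n]$, let $x_{S,S'}\in[3]^n$ be equal to $1$ on $S$, to $2$ on $S'$, and to $3$ elsewhere. We write $S<_fS'$ if $\{1\}\prec\{2\}$ in the event order $f(x_{S,S'})$. Let $P,P'\subseteq[4]$ be disjoint, and let $\rho$ be equal to $1$ on $P$, to $2$ on $P'$, and to $3$ elsewhere. The identity above then gives
\[
\gamma^{-1}(P)<_f\gamma^{-1}(P')\iff P\prec P'\text{ in }o(\gamma).\tag{$*$}
\]
In other words, $<_f$ behaves like an event order on every partition of $[n]$ into at most four parts. Define
\[
T(f)=\{i\in[n]:\emptyset<_f\{i\}\}.
\]

\begin{lemma}\label{lem:structure}
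The following hold for every polymorphism $f$.
\begin{enumerate}[label=(\arabic*)]
\item $\emptyset<_fS$ if and only if $S$ meets $T(f)$. Moreover, $T(f)\ne\emptyset$.
\item $T(f)$ is the set of essential coordinates of $f$.
\item The relation $\{i\}<_f\{j\}$ is a strict linear order on $T(f)$.
\item If $i$ is the least element of this order, and $S\subseteq[n]\setminus\{i\}$ meets $T(f)$, then $\{i\}<_fS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use induction on $|S|$. For $S=\emptyset$, apply $(*)$ with $P=P'=\emptyset$. Otherwise pick $i\in S$, and choose $\gamma$ with $\gamma^{-1}(1)=\{i\}$ and $\gamma^{-1}(2)=S\setminus\{i\}$. By $(*)$, we have $\emptyset<_fS$ if and only if the support of $o(\gamma)$ contains $1$ or $2$. This happens if and only if $\emptyset<_f\{i\}$ or $\emptyset<_fS\setminus\{i\}$, which completes the induction. Applying $(*)$ with $P=\emptyset$ and $P'=[4]$ gives $\emptyset<_f[n]$, so $T(f)$ is nonempty.

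(2) If $i\in T(f)$, then $f(x_{\emptyset,\{i\}})\ne f(x_{\emptyset,\emptyset})$, so $i$ is essential. Let $i\notin T(f)$, and let $x,x'$ differ only at $i$. Put $\gamma(i)=4$ and $\gamma(j)=x_j$ for $j\ne i$. Then $x=\rho\circ\gamma$ and $x'=\rho'\circ\gamma$, where $\rho$ and $\rho'$ are the identity on $[3]$. By $(*)$, the support of $o(\gamma)$ does not contain $4$. So $\rho$ and $\rho'$ agree on the support, and $f(x)=o(\gamma)^\rho=o(\gamma)^{\rho'}=f(x')$.

(3) Given two or three distinct elements of $T(f)$, choose $\gamma$ that has each of them as a separate fiber. By $(*)$, their images lie in the support of $o(\gamma)$. An event order linearly orders the singletons of its support. So $(*)$ shows that two distinct elements are comparable in exactly one direction, and that the relation is transitive.

(4) Pick $j\in S\cap T(f)$, and choose $\gamma$ with $\gamma^{-1}(1)=\{i\}$, $\gamma^{-1}(2)=\{j\}$ and $\gamma^{-1}(3)=S\setminus\{j\}$. In $o(\gamma)$ we have $\{1\}\prec\{2\}\preceq\{2,3\}$. By $(*)$, this gives $\{i\}<_fS$.
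\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:template}]
Tractability is Proposition~\ref{prop:tractable}. Let $C(f)=\{i\}$, where $i$ is the least element of $T(f)$ in the order of Lemma~\ref{lem:structure}(3).

For any minor map $\pi$, we have $x_{S,S'}\circ\pi=x_{\pi^{-1}(S),\pi^{-1}(S')}$. Therefore
\[
S<_{f^\pi}S'\iff\pi^{-1}(S)<_f\pi^{-1}(S').\tag{$**$}
\]
Together with Lemma~\ref{lem:structure}(1), this gives $T(f^\pi)=\pi(T(f))$.

Suppose that $i$ is the only essential coordinate in $I=\pi^{-1}(\pi(i))$. Let $j$ be an element of $T(f^\pi)$ other than $\pi(i)$, and put $S=\pi^{-1}(j)$. The set $S$ meets $T(f)$ and avoids $i$, so $\{i\}<_fS$ by Lemma~\ref{lem:structure}(4). The inputs $x_{\{i\},S}$ and $x_{I,S}$ differ only in inessential coordinates, so $I<_fS$ as well. By $(**)$, we obtain $\{\pi(i)\}<_{f^\pi}\{j\}$. Thus $\pi(i)$ is the least element of $T(f^\pi)$, which proves item (1).

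If $\alpha$ is a permutation with $f^\alpha=f$, then $\alpha(T(f))=T(f)$, and by $(**)$ the permutation $\alpha$ preserves the linear order on $T(f)$. A finite linear order has no nontrivial automorphisms. Together with Lemma~\ref{lem:structure}(2), this proves item (2).

The last sentence of the theorem follows from item (1) and Lemma~\ref{lem:rates}. For the map $[2]\to[1]$, which the lemma does not cover, the minor is unary and compatibility is automatic.
\end{proof}

As in Corollary~\ref{cor:lists}, item (1) also gives the inequality of Condition~\ref{cond:random} for genuine 2-to-1 maps, with $\tau=\varepsilon$, for every polymorphism in which at least an $\varepsilon$-fraction of the coordinates is inessential. So, unless $\PP=\NP$, the condition can imply hardness only through what it requires of functions that depend on almost all of their coordinates.

\section{Conclusions and future research}\label{sec:future}

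We have shown that satisfiable Label Cover is easy to approximate whenever every label is isolated with constant probability. Unless $\PP=\NP$, this refutes the V Label Cover Conjecture for $k\ge3$, and it shows that the random 2-to-1 condition cannot be relaxed by leaving a constant fraction of the coordinates unpaired.

Our method does not reach exactly rich instances. There the deletion rule may remove nothing, and no label is isolated. Even the basic semidefinite program is known to have perfect solutions on 2-to-1 instances of small value \cite{GKOPTW}. The central question therefore remains open, already in the form needed for $\PCSP$s.

\begin{question}
Does the random 2-to-1 condition imply $\NP$-hardness unconditionally?
\end{question}

Theorem~\ref{thm:average} shows that the guarantee $\iota(\Psi)$ is optimal in general, but the instances that show this are not $\varepsilon$-rich.

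\begin{question}
Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1-\varepsilon)$. Is $\Gap[1,\varepsilon+\delta]$ $\NP$-hard on $\varepsilon$-rich instances with large alphabets, at least under the Rich 2-to-1 Conjecture?
\end{question}

For hypergraph games, we have not settled the induced form of Conjecture~\ref{conj:V} for $k=2$. For large $k$, Proposition~\ref{prop:blocks} shows that any replacement needs blocks of size $\Omega(\log k)$, unless $\PP=\NP$.

\begin{question}
What is the smallest block size for which satisfiable $k$-ary games are $\NP$-hard to tell from games in which only an arbitrarily small fraction of the hyperedges can be weakly satisfied?
\end{question}

Finally, the template of Section~\ref{sec:template} needs three values on the promise side in order to compare two disjoint sets of coordinates. A Boolean input describes only one set and its complement, so the Boolean case may behave differently.

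\begin{question}
Suppose that the polymorphisms of a Boolean template have a choice function that selects one coordinate, and is compatible with every minor map that isolates this coordinate. Must the $\PCSP$ be $\NP$-hard?
\end{question}

\end{document}
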